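\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\gam}{\mathbf{\Gamma}}
\newcommand{\mPhi}{\mathbf{\Phi}}
\newcommand{\msig}{\mathbf{\Sigma}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
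\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\spn}{span}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Nonparametric Identifiability of Mixtures of\\ Multiple Scaled Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A multiple scaled distribution has independent coordinates along some set of orthogonal axes. Finite mixtures of such distributions are shown to be identifiable when the number of components, their axes, and their marginal laws are all unknown. The result holds in every dimension $p\geq2$, needs no moment, smoothness, or separation assumptions, and allows components to share axes. When the orientations are distinct, a marginal law is excluded only if it has Gaussian decay in both space and frequency and its characteristic function solves an algebraic differential equation. In particular, every normal variance-mean mixture with an unbounded weight is allowed. Orthogonality is then dropped. Given a moment of some positive order, a mixture of independent component models with distinct sets of axes is identifiable unless a source lies in one of countably many finite-parameter families. Outside these families, this settles a question of Zhu and Hunter. Examples show that exceptions occur in both settings. The identifiability of mixtures of coalesced generalized hyperbolic distributions is also established, under a condition that cannot be omitted.
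\end{abstract}

\section{Introduction}

Model-based clustering treats each cluster as one component of a finite mixture, so that the observed $p$-dimensional random vector has density
$$f(\vx)=\sum_{g=1}^G\pi_gf_g(\vx),$$
with positive mixing proportions $\pi_g$ that sum to one. The clusters are well defined only if $f$ determines the $\pi_g$ and the $f_g$. Within a parametric family, this is equivalent to linear independence of the family \citep{yakowitz68}. That property has been studied one family at a time, e.g., for elliptical distributions \citep{holzmann06} and for generalized hyperbolic distributions \citep{browne15}.

Multiple scaled distributions, which give each principal axis of a component its own tail behaviour, were introduced by \citet{forbes14}. Their multiple scaled $t$-distribution was followed by normal-inverse Gaussian \citep{wraith15}, shifted asymmetric Laplace \citep{franczak15}, generalized hyperbolic \citep{tortora19}, and contaminated normal \citep{punzo21} versions. Each new version raises the question of identifiability again. \citet{tortora19} discuss it for their models by restricting the density to a line, and they single out the case where the components have different axes. This suggests a more basic question. Are the clusters determined by the multiple scaled structure alone, whatever the marginal laws may be?

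Two extreme cases are classical. If all components have the same axes, then the mixture is identifiable for $p\geq3$ under a linear independence condition, and in general it is not identifiable for $p=2$ \citep{hall03,allman09}. If there is one component, then its axes are identifiable provided that at most one marginal is Gaussian. This consequence of the Darmois--Skitovich theorem underlies independent component analysis \citep[ICA;][]{comon94,forre26}. Mixtures in which each component has its own axes, not necessarily orthogonal, were proposed by \citet{lee00} and made nonparametric by \citet{zhu19}. The latter authors leave identifiability as an open problem and note that it does not follow from the two classical cases. The recent results of \citet{kanamori26} concern several observed mixtures in a common, known coordinate system.

Herein, mixtures of multiple scaled distributions are shown to be nonparametrically identifiable, apart from a small class of marginals that closely resemble the Gaussian (Section~\ref{sec:orth}). There is no restriction on $G$ or on the relative position of the axes, and $p=2$ is included. A parallel theorem is proved for arbitrary axes (Section~\ref{sec:obl}). Both follow from a description of the linear relations among product densities in different coordinate systems (Appendix~\ref{app:rel}). The models of \citet{tortora19} are then treated (Section~\ref{sec:cghd}), and non-identifiable mixtures are exhibited (Section~\ref{sec:ill}).

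\section{Multiple Scaled Distributions}\label{sec:ms}

A multiple scaled random vector can be written
\begin{equation}\label{eq:ms}
\mathbf{X}=\sum_{j=1}^pY_j\va_j,\qquad Y_j=\mu_j+\alpha_jW_j+\sqrt{\Phi_jW_j}\,V_j,
\end{equation}
where $\gam=(\va_1,\ldots,\va_p)$ is an orthogonal matrix, $\Phi_j>0$, the weights $W_j$ are positive, the $V_j$ are standard Gaussian, and all of the $W_j$ and $V_j$ are independent. The only feature of \eqref{eq:ms} that we retain is the independence of the \emph{sources} $Y_1,\ldots,Y_p$.

An \emph{axis} is a line through the origin. We fix one unit vector on each axis and identify the axis with it, which removes the usual ambiguities of sign and scale. A \emph{frame} of a subspace is an unordered set of axes that forms a basis of it. Unless stated otherwise, the subspace is $\R^p$. Write $L^1$ for the integrable complex functions on $\R$ and $\hat u(t)=\int e^{itx}u(x)\,dx$. The mixtures of interest are those with characteristic function
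\begin{equation}\label{eq:mix}
\hat f(\vt)=\sum_{g=1}^G\pi_g\prod_{\va\in B_g}\hat f_{g\va}(\va'\vt),
\end{equation}
where $B_g$ is the frame of component $g$ and $f_{g\va}$ is the density of its source along $\va$. Note that distinct frames may have axes in common.

Two linear subspaces of $L^1$ contain the exceptional sources. Let $\cK$ be the set of functions $y$ that are meromorphic on all of $\C$ and \emph{differentially algebraic}, i.e., $Q(y,y',\ldots,y^{(n)})=0$ for some non-zero polynomial $Q$. The latter holds if and only if $y$ lies in a field that is closed under differentiation and has finite transcendence degree over $\C$. Hence, $\cK$ is a field that is closed under differentiation and under affine changes of variable.

\begin{definition}
A function $u\in L^1$ belongs to $\cS$ if there are $C,\kappa>0$ such that
$$\int_{|x|\geq r}|u(x)|\,dx+\sup_{|t|\geq r}|\hat u(t)|\leq Ce^{-\kappa r^2}\qquad\text{for all }r\geq0.$$
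It belongs to $\cM$ if there is a finite set $Z\subset\R$ such that $\hat u$ agrees with a member of $\cK$ on each of the intervals that make up $\R\setminus Z$.
\end{definition}

Both spaces are small. A density in $\cS$ has sub-Gaussian tails and extends to an entire function. A member of $\cK$ is determined by the coefficients of a differential equation and finitely many initial values, and so $\cM$ is covered by countably many finite-parameter families.

\begin{definition}
Let $\cE$ be a linear subspace of $L^1$. The mixture \eqref{eq:mix} is nondegenerate modulo $\cE$ if, for every frame $B$ and every $\va\in B$, no non-trivial linear combination of the densities $f_{g\va}$ with $B_g=B$ belongs to $\cE$.
\end{definition}

When $B_1,\ldots,B_G$ are distinct, this says only that no source density belongs to $\cE$. Sources in different components may then be identical.

\section{Mixtures of Multiple Scaled Distributions}\label{sec:orth}

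\begin{theorem}\label{thm:orth}
Let $p\geq2$. Suppose that the mixture \eqref{eq:mix} has orthogonal frames and is nondegenerate modulo $\cS\cap\cM$. Consider any representation of the same distribution as a mixture of $G^\star$ laws, each having independent coordinates in some orthogonal frame. Then the following hold.
\begin{enumerate}
\item[(a)] $G^\star\geq G$.
\item[(b)] If $G^\star=G$ then, for every frame $B$, the weighted components with frame $B$ have the same sum in both representations.
\item[(c)] If $G^\star=G$, and either $p\geq3$ or $B_1,\ldots,B_G$ are distinct, then the two representations have the same mixing proportions, frames, and source densities, up to a permutation of the labels.
\end{enumerate}
\end{theorem}

Nothing is assumed about the sources of the second representation. It is necessary to take $G^\star=G$ in (b) and (c) because any component can be split by writing one of its sources as a mixture. If both representations are nondegenerate, then $G^\star=G$ follows from (a), and so the number of components is itself identifiable. The case left out of (c) is the one where identifiability is known to fail \citep{hall03}.

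\begin{corollary}\label{cor:weights}
Let $p\geq2$. A finite mixture of distributions of the form \eqref{eq:ms}, with distinct frames and with weights that have arbitrary laws of unbounded support, satisfies the conclusions of Theorem~\ref{thm:orth}.
\end{corollary}
\begin{proof}
For each $\kappa>0$, we have $\mathbb{E}[\exp(\kappa Y_j^2)\mid W_j]=\infty$ on the event $2\kappa\Phi_jW_j>1$, which has positive probability. Therefore, no source density is in $\cS$.
\end{proof}

Corollary~\ref{cor:weights} covers the $t$, normal-inverse Gaussian, shifted asymmetric Laplace, and generalized hyperbolic versions at once, as well as mixtures that combine them. Theorem~\ref{thm:orth} also allows every source with bounded support, because such a density is not entire.

The role of Gaussian decay can be seen when $p=2$. Suppose that a product density is a linear combination of products in other orthogonal frames, and move a distance $r$ along one of its axes. Only one of its factors enters its tail. In a frame at angle $\theta$, however, both factors do, at distances $r\cos\theta$ and $r\sin\theta$. The heaviest tail $N(r)$ among the functions involved is thus bounded, roughly, by $N(r\cos\theta)N(r\sin\theta)$. Because $\cos^2\theta+\sin^2\theta=1$, iteration gives $N(r)\leq Ce^{-\kappa r^2}$. An iteration of this kind was used by \citet{fernique70} to bound the tails of Gaussian vectors. The additional difficulties here are cancellation within a frame and axes shared between frames. These are handled in Appendix~\ref{app:rel}, and the tail bound is proved in Appendix~\ref{app:tail}.

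\section{Mixtures of Independent Component Models}\label{sec:obl}

With arbitrary frames, \eqref{eq:mix} is the nonparametric ICA mixture of \citet{zhu19}.

\begin{theorem}\label{thm:obl}
Let $p\geq2$. Suppose that the mixture \eqref{eq:mix} has arbitrary frames, is nondegenerate modulo $\cM$, and satisfies $\int\|\vx\|^\epsilon f(\vx)\,d\vx<\infty$ for some $\epsilon>0$. Then (a)--(c) of Theorem~\ref{thm:orth} hold for every representation of the same distribution as a mixture of $G^\star$ laws, each having independent coordinates in some frame.
\end{theorem}

\citet{zhu19} assume finite variances, so the moment condition holds in their model. A source is outside $\cM$ whenever the continuation of its characteristic function has a branch point. Examples include every generalized hyperbolic law with $\omega>0$ (Appendix~\ref{app:gh}), gamma laws with non-integer shape, symmetric stable laws with index other than 1 or 2, and $t$-distributions whose degrees of freedom are not an odd integer. Because $\cM$ is a linear space, an exceptional source ceases to be exceptional after any positive amount of contamination by a non-exceptional one.

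The proof replaces the tail bound with a regularity argument (Appendix~\ref{app:mero}). It uses two classical devices: averaging a functional equation to gain smoothness \citep[see][]{jarai05}, and continuing a function by means of its addition formula, which goes back to Weierstrass. The two-frame equation $u(x+y)v(x-y)=\sum_iu_i(x)v_i(y)$, whose solutions include theta functions, was studied by \citet{rochberg92} and \citet{bonk97}.

\section{Mixtures of Coalesced Generalized Hyperbolic Distributions}\label{sec:cghd}

The generalized hyperbolic distribution (GHD) with location $\vm$, positive definite scale matrix $\msig$, skewness $\vb$, concentration $\omega>0$, and index $\lambda\in\R$ has moment generating function
\begin{equation}\label{eq:mgf}
e^{\vm'\vt}\,r(\vt)^{-\lambda/2}\,\frac{K_\lambda\big(\omega\sqrt{r(\vt)}\big)}{K_\lambda(\omega)},\qquad r(\vt)=1-\frac{\vt'\msig\vt+2\vb'\vt}{\omega},
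\end{equation}
where $K_\lambda$ is the modified Bessel function of the third kind. The multiple scaled GHD (MSGHD) is \eqref{eq:ms} with $Y_j$ a univariate GHD with parameters $(\mu_j,\Phi_j,\alpha_j,\omega_j,\lambda_j)$. Its parameters are always understood up to the order and signs of the columns of $\gam$.

The coalesced GHD (CGHD) of \citet{tortora19} has density $\varpi f_{\text{GHD}}+(1-\varpi)f_{\text{MSGHD}}$, with $0<\varpi<1$. In their stochastic representation, the GHD part has its own concentration and index $(\omega_0,\lambda_0)$, while
$$(\vm,\msig,\vb)=(\gam\vmu,\ \gam\mPhi\gam',\ \gam\valpha),\qquad\mPhi=\operatorname{diag}(\Phi_1,\ldots,\Phi_p).$$
Call this triple the \emph{core} of the CGHD.

\begin{theorem}\label{thm:gh}
Let $p\geq2$.
\begin{enumerate}
\item[(a)] The GHD and MSGHD densities, indexed by their parameters, are jointly linearly independent. In particular, finite mixtures of MSGHDs are identifiable, whether or not frames are repeated.
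\item[(b)] If a mixture of $G$ CGHDs has distinct cores, then it is not a mixture of fewer CGHDs, and its representation with $G$ components is unique up to a permutation of the labels.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gh}. For GHDs alone, identifiability is due to \citet{browne15}, and \citet{tortora19} argue for it for both of the other models. The condition on the cores does not appear in their discussion, and it cannot be omitted. Take two CGHDs with the same $(\vmu,\gam,\mPhi,\valpha)$ and with $\pi_g=\varpi_g=1/2$, but with different GHD parts and different MSGHD parts. Exchanging the GHD parts gives two new components and the same mixture.

\section{Illustrations}\label{sec:ill}

The following examples have $p=2$. They extend to any $p$ by appending the same independent coordinates to every component.

\subsection{Bounded Weights}

Let $\phi_v$ be the $\text{N}(0,v)$ density, fix $v>1$, and put $u_q=q\phi_1+(1-q)\phi_v$ for $0<q<1$. Let $f_q^B$ have orthogonal frame $B$ and both source densities equal to $u_q$. This is a multiple scaled contaminated normal distribution \citep{punzo21}. In the coordinates of $B$,
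$$\frac{f_q^B(\vx)}{q(1-q)}=\phi_1(x_1)\phi_v(x_2)+\phi_v(x_1)\phi_1(x_2)+\frac{q}{1-q}\phi_1(x_1)\phi_1(x_2)+\frac{1-q}{q}\phi_v(x_1)\phi_v(x_2).$$
The first two terms do not depend on $q$ and the last two do not depend on $B$. Therefore, for any two orthogonal frames,
$$0.64f_{0.9}^{B_1}+0.36f_{0.8}^{B_2}=0.36f_{0.8}^{B_1}+0.64f_{0.9}^{B_2}.$$
The two clusters can exchange orientations, although no source is Gaussian. Thus, Corollary~\ref{cor:weights} is false without its condition on the weights. The usual ICA condition of at most one Gaussian source per component, which is the one adopted by \citet{zhu19}, is therefore insufficient.

\subsection{One Exceptional Source per Component}

Let $f^B$ have orthogonal frame $B$, one standard Gaussian source, and one source outside $\cM$. Let $\phi$ be the standard bivariate Gaussian density. Then $(f^B+\phi)/2$ also has independent coordinates in $B$. Hence, $(f^{B_1}+\phi+f^{B_2})/3$ is a two-component mixture in two different ways, each with a single exceptional source per component.

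\subsection{Oblique Axes}

Let $\va_1,\ldots,\va_4$ be distinct unit vectors in the positive quadrant, in angular order, and let $I_{jk}$ be the indicator of the cone spanned by $\va_j$ and $\va_k$. Then $e^{-x_1-x_2}I_{jk}(\vx)$ is proportional to a density with frame $\{\va_j,\va_k\}$ and exponential sources. Because
$$I_{13}+I_{24}=I_{14}+I_{23}\quad\text{almost everywhere},$$
we obtain two equal two-component mixtures with no frame in common. The exponential density lies in $\cM$ but not in $\cS$. Thus, the larger exceptional class in Theorem~\ref{thm:obl} reflects a real difference between orthogonal and oblique axes.

\section{Discussion}

Mixtures of multiple scaled distributions have been shown to be identifiable without a parametric form for the weights. When the weights are unbounded and the orientations differ, the mixture density determines the smallest number of components and, for that number, the posterior membership probabilities. Any two correctly specified multiple scaled models of that size therefore describe the same clusters. Distinct orientations also help: they give identifiability for $p=2$, where a common orientation does not.

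Some questions remain. The spaces $\cS\cap\cM$ and $\cM$ contain all exceptional sources, but it is not claimed that each of their members leads to a non-identifiable mixture. For instance, Laplace, logistic, and uniform sources are covered by Theorem~\ref{thm:orth} but not by Theorem~\ref{thm:obl}. We do not know whether the moment condition in Theorem~\ref{thm:obl} is needed. Rates of estimation, and the behaviour of criteria for selecting $G$, are left for future work.

\appendix

\section{Linear Relations Between Product Densities}\label{app:rel}

\subsection{Closed Systems}

For a set $\cF\subset L^1$, an \emph{$\cF$-product} on a subspace is a function $\vt\mapsto\prod_{\vc\in B}\hat u_{\vc}(\vc'\vt)$, where $B$ is a frame of that subspace and each $u_{\vc}\in\cF$.

\begin{definition}
Let $d\geq2$. Consider a finite set $\cF_0\subset L^1$ and a finite family $h_{\va Pi}\in L^1$, indexed by axes $\va$ of $\R^d$, linear hyperplanes $P$ not containing $\va$, and integers $i$. Let $\cF$ consist of $\cF_0$ and the $h_{\va Pi}$. These form a closed system if, for each $\va$ that occurs as an index,
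\begin{equation}\label{eq:closed}
\sum_{P,i}\hat h_{\va Pi}(\va'\vt)\,b_{\va Pi}(\vt)=R_{\va}(\vt),\qquad\vt\in\R^d,
\end{equation}
where
\begin{enumerate}
\item[(i)] the $b_{\va Pi}$ are linear combinations of $\cF$-products on $P$ and are linearly independent for each fixed $(\va,P)$; and
\item[(ii)] $R_{\va}$ is a linear combination of $\cF$-products on $\R^d$, in each of which $u_{\va}\in\cF_0$ if $\va$ belongs to the frame.
\end{enumerate}
The system is orthogonal if all of these frames are orthogonal and $P=\va^\perp$ throughout.
\end{definition}

The next two lemmas are proved in Appendices~\ref{app:tail} and~\ref{app:mero}.

\begin{lemma}\label{lem:S}
In an orthogonal closed system, $\cF_0\subset\cS$ implies $\cF\subset\cS$.
\end{lemma}

\begin{lemma}\label{lem:M}
Suppose that, for some $\epsilon>0$, a closed system has $\int|x|^\epsilon|u(x)|\,dx<\infty$ for all $u\in\cF$. Then $\cF_0\subset\cM$ implies $\cF\subset\cM$.
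\end{lemma}

\subsection{A Direct Sum Decomposition}

We treat two settings together. In the \emph{orthogonal setting}, all frames and all direct sums of subspaces of $\R^p$ are orthogonal, $\cV=L^1$, and $\cE=\cS\cap\cM$. In the \emph{oblique setting}, they are arbitrary, $\cV$ consists of the $u\in L^1$ with a finite absolute moment of some positive order, and $\cE=\cV\cap\cM$. In either setting, fix any algebraic complement $\cH$, so that $\cV=\cH\oplus\cE$. All tensor products are algebraic.

For a subspace $L\subset\R^p$, let $\cE(L)$ be the space of functions spanned by the $\cE$-products on $L$, with $\cE(\{\mathbf{0}\})=\C$. A \emph{type} of a subspace $U$ is a pair $(A,L)$, where $A$ is a set of axes and $U$ is the direct sum of $L$ and the axes in $A$. Put
$$\cT(U)=\bigoplus_{(A,L)}\cH^{\otimes A}\otimes\cE(L),$$
and let $\ev$ be the linear map that sends $(\bigotimes_{\va\in A}h_{\va})\otimes F$ to the function $F(\vt)\prod_{\va\in A}\hat h_{\va}(\va'\vt)$.

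\begin{theorem}\label{thm:direct}
In both settings, $\ev$ is injective on $\cT(U)$ for every subspace $U$.
\end{theorem}

In other words, every linear relation between products in different frames is generated by relations that involve only exceptional functions on some subspace, multiplied by a common product on complementary axes.

\begin{proof}
We use induction on $d=\dim U$. For $d\leq1$, the claim follows from $\cH\cap\cE=\{0\}$. Let $d\geq2$. The functions involved depend only on the orthogonal projection of $\vt$ onto $U$, so we identify $U$ with $\R^d$. Suppose that $\ev T=0$.

Fix an axis $\va$ and a hyperplane $P$. The parts of $T$ whose types satisfy $\va\in A$ and $\spn(A\setminus\{\va\})+L=P$ together form an element of $\cH\otimes\cT(P)$. Write it as $\sum_ih_{\va Pi}\otimes T_{\va Pi}$ with the least number of terms, so that both families of factors are linearly independent. By the induction hypothesis, the functions $b_{\va Pi}=\ev T_{\va Pi}$ are linearly independent for fixed $(\va,P)$.

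Only finitely many $h_{\va Pi}$ arise; let $\cH_0$ be their span. The part of $T$ of type $(A,L)$ lies in $\cH_0$ in each slot $\va\in A$, and hence it lies in $\cH_0^{\otimes A}\otimes\cE(L)$. The $T_{\va Pi}$ have the same property, because they are obtained by applying linear functionals in slot $\va$.

Now, $\ev T=0$ gives \eqref{eq:closed}, where $-R_{\va}$ is the evaluation of the parts of $T$ with $\va\notin A$. Expand the members of the spaces $\cE(L)$ that occur into $\cE$-products, and let $\cF_0\subset\cE$ be the finite set of functions used. If $\va$ belongs to the frame of a product in $R_{\va}$, then it belongs to the frame chosen for $L$, and so its factor is in $\cF_0$. We therefore have a closed system.

In the oblique setting, Lemma~\ref{lem:M} gives $\cH_0\subset\cE$. In the orthogonal setting, Lemma~\ref{lem:S} gives $\cF\subset\cS$; then Lemma~\ref{lem:M} applies, and again $\cH_0\subset\cE$. Hence, $\cH_0=\{0\}$. The only remaining part of $T$ has type $(\emptyset,U)$, and that part is the function $\ev T=0$.
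\end{proof}

\subsection{Proof of Theorems~\ref{thm:orth} and~\ref{thm:obl}}

Each component of either representation is dominated by a multiple of the mixture. It therefore has a density and, in Theorem~\ref{thm:obl}, a finite moment of order $\epsilon$. Thus, all sources have densities in $\cV$. For a frame $B=\{\va_1,\ldots,\va_p\}$, let
$$F_B=\sum_{g:B_g=B}\pi_g\,f_{g\va_1}\otimes\cdots\otimes f_{g\va_p}\in\cV^{\otimes B},$$
and use a star for the corresponding objects in the second representation.

The space $\cV^{\otimes B}$ is the direct sum of the spaces $\cH^{\otimes A}\otimes\cE^{\otimes(B\setminus A)}$, for $A\subset B$. Each of these maps naturally into the summand of $\cT(\R^p)$ of type $(A,\spn(B\setminus A))$. If $|B\setminus A|\leq1$, then this map is injective and the type determines $B$. By Theorem~\ref{thm:direct}, it follows that $F_B$ and $F_B^\star$ have the same projection on every summand with at most one factor $\cE$.

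Suppose that $B$ is used by $m\geq1$ components of the first representation and by $m^\star$ of the second. Write $f_{g\va_j}=h_{gj}+e_{gj}$, with $h_{gj}\in\cH$ and $e_{gj}\in\cE$. The projections on $\cH^{\otimes B}$ give
$$Q:=\sum_g\pi_g\,h_{g1}\otimes\cdots\otimes h_{gp}=\sum_g\pi_g^\star\,h^\star_{g1}\otimes\cdots\otimes h^\star_{gp}.$$
By nondegeneracy, the $m$ functions $h_{gj}$ are linearly independent for each $j$; let $H_j$ be their span. Because $p\geq2$, the contractions of $Q$ in all slots other than $j$ fill out $H_j$. Hence, $H_j\subset\spn_g\{h^\star_{gj}\}$ and $m^\star\geq m$. Summing over frames proves (a).

If $G^\star=G$, then the second representation uses no other frames, $m^\star=m$, and the $h^\star_{gj}$ form a basis of $H_j$. Define linear maps $\sigma_j,\sigma_j^\star:H_j\to\cE$ by $\sigma_jh_{gj}=e_{gj}$ and $\sigma_j^\star h^\star_{gj}=e^\star_{gj}$. The projections with one factor $\cE$, in slot $j$, show that applying $\sigma_j-\sigma_j^\star$ in slot $j$ annihilates $Q$. Contracting the other slots gives $\sigma_j=\sigma_j^\star$. Therefore,
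$$F_B=\Big\{\bigotimes_{j=1}^p(\mathrm{id}+\sigma_j)\Big\}Q=F_B^\star,$$
which proves (b).

If $m=1$, then integration recovers the mixing proportion and the sources from $F_B$. For $p\geq3$, we use Theorem~8 of \citet{allman09}: a mixture of $m$ product measures on $\R^p$, $p\geq3$, whose $j$th marginals are linearly independent for every $j$, determines its parameters up to labels. Both decompositions of $F_B$ satisfy this condition, which proves (c).\qed

\section{Gaussian Decay}\label{app:tail}

\begin{proof}[Proof of Lemma~\ref{lem:S}]
For $r\in\R$, let $N(r)$ be either of
$$\max_{u\in\cF}\ \sup_{|t|\geq r}|\hat u(t)|\qquad\text{or}\qquad\max_{u\in\cF}\int_{|x|\geq r}|u(x)|\,dx.$$
In both cases, $N$ is bounded, is non-increasing, and tends to zero. We must show that it has Gaussian decay. Fix $\va$, write points of $\R^d$ as $s\va+\vy$ with $\vy\in\va^\perp$, and drop the indices $\va$ and $P$ from $h$ and $b$.

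Consider the first case. The $b_i$ depend only on $\vy$ and are linearly independent, so there are points $\vy_m$ for which the square matrix $(b_i(\vy_m))$ is invertible. By \eqref{eq:closed}, $\hat h_i(s)$ is a fixed linear combination of the $R_{\va}(s\va+\vy_m)$. If $\|\vy\|\leq\rho$ and $|s|\geq r$, then
\begin{equation}\label{eq:far}
|\vc'(s\va+\vy)|\geq|\vc'\va|\,r-\rho
\end{equation}
for every axis $\vc$. With $\rho\geq\max_m\|\vy_m\|$, a product in $R_{\va}$ with frame $B$ thus contributes at most a constant times $\prod_{\vc\in B}N(|\vc'\va|r-\rho)$.

In the second case, invert the Fourier transform in \eqref{eq:closed}. The left-hand side becomes $\sum_ih_i(s)\beta_i(\vy)$, where the $\beta_i$ are integrable and linearly independent. Because the frames are orthogonal, the right-hand side becomes a linear combination of products $\prod_{\vc\in B}u_{\vc}(\vc'(s\va+\vy))$. Choose bounded functions $\psi_m$, supported in some ball $\|\vy\|\leq\rho$, such that $(\int\psi_m\beta_i)$ is the identity matrix. Integrate against $\psi_m$, take absolute values, and integrate over $|s|\geq r$. By \eqref{eq:far} and Fubini's theorem, each product contributes the same bound as before.

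In either case, a product with $\va\in B$ contributes at most $Ce^{-\kappa r^2}$, because $u_{\va}\in\cS$. If $\va\notin B$, then at least two of the numbers $|\vc'\va|$ are non-zero, and their squares sum to one. Factors with $\vc'\va=0$ are bounded. Taking the maximum over $\cF$, we obtain
\begin{equation}\label{eq:rec}
N(r)\leq Ce^{-\kappa r^2}+C\max_{\gamma}\prod_jN(\gamma_jr-\rho),\qquad r\geq0.
\end{equation}
Here, $\gamma$ ranges over finitely many unit vectors, each with at least two entries, all positive. If there are no such vectors, the proof is complete.

Otherwise, let $\gamma_0>0$ and $\theta<1$ be the smallest and largest entries that occur. Put $\rho_1=\rho/(1-\theta)$, $C_1=\max(1,2C)$, and $n(r)=C_1N(r-\rho_1)$. Because $\gamma_j(r-\rho_1)-\rho\geq\gamma_jr-\rho_1$, it follows from \eqref{eq:rec} that
$$n(r)\leq CC_1e^{-\kappa r^2/4}+\frac12\max_\gamma\prod_jn(\gamma_jr),\qquad r\geq2\rho_1.$$
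Choose $r_0>2\rho_1$ so that $n(\gamma_0r_0)\leq e^{-1}$ and $CC_1e^{-\kappa r_0^2/8}\leq1/2$, and put $\varepsilon=\min(\kappa/8,r_0^{-2})$. Then $n(r)\leq e^{-\varepsilon r^2}$ on $[\gamma_0r_0,r_0]$.

Suppose that this bound holds on $[\gamma_0r_0,r_1]$ for some $r_1\geq r_0$. For $r_1<r\leq r_1/\theta$, every $\gamma_jr$ lies in that interval, and so
$$n(r)\leq\frac12e^{-\kappa r^2/8}+\frac12\max_\gamma\exp\Big\{-\varepsilon r^2\sum_j\gamma_j^2\Big\}\leq e^{-\varepsilon r^2}.$$
By induction, the bound holds for all $r\geq\gamma_0r_0$.
\end{proof}

\section{Meromorphic Continuation}\label{app:mero}

\subsection{A Local Independence Lemma}

Call finitely many $C^\infty$ complex functions on an open interval \emph{free} if no non-trivial $\cK$-linear combination of them vanishes on a subinterval. Given any finite family of $C^\infty$ functions, every interval has a subinterval on which they are $\cK$-linear combinations of a free subfamily, with coefficients that have no poles there. To see this, choose a subinterval on which the dimension of their span over $\cK$ is least, extract a basis, and shrink the subinterval to avoid poles. If the constant $1$ is in the family, it can be included in the basis.

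\begin{lemma}\label{lem:local}
Let $\va_1,\ldots,\va_J$ be distinct axes of $\R^d$, and let $\cR$ be the ring generated by the functions $\kappa(\va_k'\vt)$ with $\kappa\in\cK$. Let $O\subset\R^d$ be a non-empty open set and, for each $k$, let $g_{k1},\ldots,g_{kn_k}$ be free on an interval containing $\{\va_k'\vt:\vt\in O\}$. If
\begin{equation}\label{eq:local}
\sum_{i_1,\ldots,i_J}c_{i_1\ldots i_J}(\vt)\prod_{k=1}^Jg_{ki_k}(\va_k'\vt)=0\quad\text{on }O,
\end{equation}
with coefficients in $\cR$, then all of the coefficients are zero.
\end{lemma}

\begin{proof}
Take a counterexample with $\sum_kn_k$ least. We may shrink $O$ and the intervals at will. Thus, we may assume that the members of $\cK$ that occur have no poles at the points considered and, after division, that $g_{k1}=1$ for all $k$. We have $J\geq2$ by freeness. Also, $n=\max_kn_k\geq2$, because a meromorphic function that vanishes on $O$ is zero. For each $k$ with $n_k\geq2$, write \eqref{eq:local} as
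\begin{equation}\label{eq:local2}
b_{k1}(\vt)+\sum_{i=2}^{n_k}g_{ki}(\va_k'\vt)\,b_{ki}(\vt)=0,
\end{equation}
where $b_{ki}$ is built from the coefficients with $i_k=i$ and the functions $g_{jl}$ with $j\neq k$. Put $\vg_k=(g_{ki})_{i\geq2}$ and $\vb_k=(b_{ki})_{i\geq2}$.

\emph{Step 1: there is no smooth, nowhere zero vector function $(v_i)_{i\geq2}$ such that $\sum_{i\geq2}v_i(\va_k'\vt)b_{ki}(\vt)=0$ on a non-empty open subset of $O$.}
Suppose that there is. After shrinking, write $v_i=\sum_m\kappa_{im}w_m$, where the $w_m$ form a free subfamily of the $v_i$. Reorder so that $w_1=v_{n_k}$ and hence $\kappa_{n_k1}=1$. Substitution gives a relation of the form \eqref{eq:local} with a smaller value of $n_k$, so its coefficients vanish. Write $c_{i,\iota}$ for the coefficient in \eqref{eq:local} with $i_k=i$ and other indices $\iota$, and put $\kappa_{11}=0$. Then
\begin{equation}\label{eq:coef}
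\sum_i\kappa_{i1}(\va_k'\vt)\,c_{i,\iota}(\vt)=0\quad\text{for every }\iota.
\end{equation}
Consequently, \eqref{eq:local} still holds when each $g_{ki}$ is replaced by $g_{ki}-\kappa_{i1}g_{kn_k}$. The last of these functions is zero and the other $n_k-1$ are free. By minimality, $c_{i,\iota}=0$ for $i<n_k$, and then \eqref{eq:coef} gives $c_{n_k,\iota}=0$. This is a contradiction.

\emph{Step 2: solving for $\vg_k$.}
Let $D_r(\vt)\subset\C^{n_k-1}$ be spanned by the derivatives of $\vb_k$ along $\va_k^\perp$ of order at most $r$, with $D_{-1}=\{\mathbf{0}\}$. Shrink $O$ so that $D_0,\ldots,D_n$ have constant dimensions. Then $D_{r-1}=D_r$ for some $r\leq n$. The smooth bundle $D_r$ is closed under differentiation along $\va_k^\perp$ and so, on a small ball, it depends only on $\va_k'\vt$. If it were a proper subspace, a local section of its annihilator would contradict Step~1.

After shrinking $O$ again, there are therefore $n_k-1$ partial derivatives $\partial_{km}$ along $\va_k^\perp$, of order at most $n$, such that $\mathbf{M}_k=(\partial_{km}b_{ki})_{m,\,i\geq2}$ is invertible on $O$. Applying them to \eqref{eq:local2} gives
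\begin{equation}\label{eq:cramer}
\mathbf{M}_k(\vt)\,\vg_k(\va_k'\vt)=-\big(\partial_{km}b_{k1}(\vt)\big)_m.
\end{equation}
We arrange this successively for every $k$ with $n_k\geq2$.

\emph{Step 3: a differential equation.}
Fix $k$. For $j\neq k$, choose $\vv_j$ with $\va_j'\vv_j=0$ and $\va_k'\vv_j=1$. Apply $\prod_{j\neq k}\partial_{\vv_j}^{\,n+1}$, which has order $q=(J-1)(n+1)$, to \eqref{eq:cramer}. One resulting term is $\mathbf{M}_k\vg_k^{(q)}$. In all other terms, $\vg_k$ is differentiated fewer than $q$ times. For $j\neq k$, the function $\vg_j$ is differentiated at most $n+q-(n+1)<q$ times.

Restrict these equations, for all $k$, to a line $\vt_0+\tau\vz$ with $\vt_0\in O$ and every $\va_k'\vz\neq0$. The vector $y(\tau)$ of all the $g_{ki}^{(r)}$ with $r<q$ then solves a system $dy/d\tau=\Psi(\tau,y)$. The function $\Psi$ is rational in $y$, has coefficients in $\cK$, and is holomorphic near $(0,y(0))$. By existence and uniqueness for such systems, $y$ is analytic near $0$. The entries of $y$, together with the coefficients of $\Psi$ and their derivatives, generate a field of finite transcendence degree that is closed under differentiation. Hence, each $g_{ki}$ is analytic and differentially algebraic near $s_k=\va_k'\vt_0$.

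\emph{Step 4: continuation.}
Let $\rho_k\in(0,\infty]$ be the radius of the largest disc about $s_k$ to which all of the $g_{ki}$ continue meromorphically. Choose $k$ with $\rho_k$ least, and suppose that $\rho_k<\infty$, so that $n_k\geq2$. Choose $\theta\in(0,1)$ with $|\va_j'\va_k|\leq\theta$ for all $j\neq k$, and put $\vt=\vt_0+\zeta\va_k$ in \eqref{eq:cramer}.

Apart from members of $\cK$, the matrix $\mathbf{M}_k$ and the right-hand side involve only the $\vg_j$ with $j\neq k$ and their derivatives, evaluated at $s_j+\zeta\va_j'\va_k$. They are therefore meromorphic for $|\zeta|<\rho_k/\theta$. Because $\det\mathbf{M}_k\neq0$ at $\zeta=0$, equation \eqref{eq:cramer} continues $\vg_k(s_k+\zeta)$ to this larger disc, which is impossible.

Thus, every $\rho_k$ is infinite, and every $g_{ki}$ agrees near $s_k$ with a member of $\cK$. Since $g_{k1}=1$ and some $n_k\geq2$, this contradicts freeness.
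\end{proof}

\subsection{Proof of Lemma~\ref{lem:M}}

For a fixed axis $\va$, again write $\vt=s\va+\vy$ with $\vy\in\va^\perp$.

\emph{Step 1: for all but finitely many $s$, the functions $\vy\mapsto b_{\va Pi}(s\va+\vy)$ are linearly independent, jointly in $(P,i)$.}
A hyperplane not containing $\va$ has the form $P=\{\veta+(\vz_P'\veta)\va:\veta\in\va^\perp\}$, and distinct hyperplanes have distinct $\vz_P\in\va^\perp$. A product on $P$ is the Fourier transform of an integrable function on $P$. Hence,
\begin{equation}\label{eq:shift}
b_{\va Pi}(s\va+\vy)=\hat\beta_{Pi}(\vy+s\vz_P),
\end{equation}
where the $\beta_{Pi}$ are integrable on $\va^\perp$ and linearly independent for each $P$.

For each $P$, choose points $\vy_{Pm}$ such that $(\hat\beta_{Pi}(\vy_{Pm}))_{m,i}$ is invertible. Evaluate all of the functions \eqref{eq:shift} at all of the points $\vy_{Pm}-s\vz_P$. The resulting matrix has fixed invertible diagonal blocks, and its other blocks tend to zero as $|s|\to\infty$ by the Riemann--Lebesgue lemma. This gives independence for large $|s|$.

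Independence at $s$ is equivalent to that of the functions $\exp(\mathrm{i}s\vz_P'\veta)\beta_{Pi}(\veta)$. Pair these with bounded, compactly supported functions chosen so that the matrix of pairings is invertible at one large $s$. Its determinant is an entire function of $s$ that is not identically zero, so it has finitely many zeros in any bounded interval. This proves the claim.

Let $Z$ be a finite set that contains these exceptional values of $s$, for every $\va$, and the break points of $\hat u$ for every $u\in\cF_0$. We shall use the following consequence of Step~1.
\begin{quote}
($*$) Let $s\notin Z$, and let $\Omega\subset\R$ be open and dense. There are points $\vy_m\in\va^\perp$ such that the square matrix $(b_{\va Pi}(s\va+\vy_m))$ is invertible and $\vc'(s\va+\vy_m)\in\Omega$ for every axis $\vc\neq\va$ in the system.
\end{quote}
Indeed, the last condition holds on a dense set of $\vy$, and the $b_{\va Pi}$ are continuous.

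\emph{Step 2: every $\hat u$ with $u\in\cF$ is $C^\infty$ on $\R\setminus Z$.}
Say that $\cF$ has order $\alpha$ if, for all $u\in\cF$ and $\chi\in C_c^\infty(\R\setminus Z)$, the inverse Fourier transform of $\chi\hat u$ is $O((1+|x|)^{-\alpha})$. That inverse transform is the convolution of $u$ with a Schwartz function. It is therefore integrable, and the moment assumption shows that $\cF$ has order $\epsilon$. It suffices to show that order $\alpha$ implies order $2\alpha$. This is clear for the members of $\cF_0$. For the $h_{\va Pi}$, a partition of unity allows us to take $\chi$ supported near a given $s_0\notin Z$.

Apply ($*$) at $s_0$ with $\Omega=\R\setminus Z$, and integrate \eqref{eq:closed} in $\vy$ against smooth bump functions $\psi_m$ concentrated near the $\vy_m$. The matrix $(\int\psi_m(\vy)b_{\va Pi}(s\va+\vy)\,d\vy)$ is invertible near $s_0$, and it is smooth in $s$ by \eqref{eq:shift}. Thus, near $s_0$, each $\hat h_{\va Pi}(s)$ is a combination, with smooth coefficients, of integrals
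\begin{equation}\label{eq:avg}
\int_{\va^\perp}\psi_m(\vy)\prod_{\vc\in B}\hat u_{\vc}\big(\vc'(s\va+\vy)\big)\,d\vy.
\end{equation}
If $\va\in B$, then $\hat u_{\va}$ is smooth near $s_0$ and the product of the other factors has the form \eqref{eq:shift}. In this case, \eqref{eq:avg} is smooth near $s_0$.

If $\va\notin B$ then, for $s$ near $s_0$, each $\hat u_{\vc}$ can be multiplied by a cutoff in $C_c^\infty(\R\setminus Z)$ without changing \eqref{eq:avg}. The product is then the Fourier transform of an integrable function $w$ on $\R^d$. In the coordinates of the basis $B$, this $w$ is a product of functions that are $O((1+|x|)^{-\alpha})$. At least two coordinates of $\va$ in that basis are non-zero, so
$$|w(\sigma\va+\veta)|\leq C(1+|\sigma|)^{-2\alpha}(1+\|\veta\|)^{2\alpha},\qquad\sigma\in\R,\ \veta\in\va^\perp.$$
Near $s_0$, the integral \eqref{eq:avg} equals
$$\int_\R e^{\mathrm{i}s\sigma}\Big\{\int_{\va^\perp}w(\sigma\va+\veta)\hat\psi_m(\veta)\,d\veta\Big\}\,d\sigma,$$
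and the expression in braces is integrable and $O((1+|\sigma|)^{-2\alpha})$. Multiplication by a smooth compactly supported function of $s$ convolves this expression with a Schwartz function, which preserves the bound. Hence, $\cF$ has order $2\alpha$.

\emph{Step 3: on a dense open set, every $\hat u$ agrees locally with a member of $\cK$.}
Call an open interval in $\R\setminus Z$ \emph{regular} if, on it, all of the $\hat u$ are $\cK$-linear combinations, without poles, of a free family $g_1=1,g_2,\ldots,g_n$. By Step~2 and the remark before Lemma~\ref{lem:local}, the union $\Omega$ of the regular intervals is dense.

Fix $\va$ and a regular interval $I$, and write $\hat h_{\va Pi}=\sum_m\kappa_{Pim}g_m$ on $I$. Take a point $\vt$ with $\va'\vt\in I$ and $\vc'\vt\in\Omega$ for every other axis $\vc$ in the system. Near this point, expanding each factor of \eqref{eq:closed} in the appropriate free family gives a relation of the form \eqref{eq:local}. The $b_{\va Pi}$ have no factor along $\va$. Any such factor in $R_{\va}$ comes from $\cF_0$, and so is a $\cK$-multiple of $g_1$ on $I$. Therefore, Lemma~\ref{lem:local} gives
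$$\sum_{P,i}\kappa_{Pim}(s)\,b_{\va Pi}(s\va+\vy)=0,\qquad m\geq2.$$
For each $s\in I$, this holds for a dense set of $\vy$, and hence for all $\vy$. By Step~1, $\kappa_{Pim}=0$ for $m\geq2$. Thus, $\hat h_{\va Pi}=\kappa_{Pi1}$ on $I$.

\emph{Step 4: there are finitely many pieces.}
Let $s_0\notin Z$ be arbitrary, and apply ($*$) at $s_0$ with the set $\Omega$ from Step~3. Solve \eqref{eq:closed} at the points $s\va+\vy_m$ by Cramer's rule. For $s$ near $s_0$, this expresses $\hat h_{\va Pi}(s)$ rationally, with a non-zero denominator, in terms of functions $\hat u(\vc'\va\,s+\vc'\vy_m)$ with $\vc\neq\va$ and functions $\hat u(s)$ with $u\in\cF_0$. All of these agree with members of $\cK$ near $s_0$, and hence so does $\hat h_{\va Pi}$. By the identity theorem, a single member of $\cK$ serves on each interval of $\R\setminus Z$. Therefore, $h_{\va Pi}\in\cM$.\qed

\section{Linear Independence of the Generalized Hyperbolic Families}\label{app:gh}

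We use the standard formulae \citep[Chapter~10]{olver10}
\begin{gather*}
K_\nu(z)\sim\sqrt{\frac{\pi}{2z}}\,e^{-z}\quad(|\arg z|\leq\pi),\qquad I_\nu(z)\sim\frac{e^z}{\sqrt{2\pi z}}\quad(|\arg z|\leq\pi/4),\\
K_{-\nu}=K_\nu,\qquad K_\nu(e^{i\pi}z)=e^{-i\pi\nu}K_\nu(z)-i\pi I_\nu(z),
\end{gather*}
where $I_\nu$ is the modified Bessel function of the first kind and the asymptotics are for $|z|\to\infty$. We also use the following observation.
\begin{quote}
($**$) A non-empty finite sum of terms asymptotic to $c_ke^{i\xi_ks}s^{\eta_k}e^{\zeta_ks}$, with $c_k\neq0$ and distinct real triples $(\xi_k,\eta_k,\zeta_k)$, cannot vanish for all large $s$.
\end{quote}
Otherwise, division by the dominant factor $s^{\eta}e^{\zeta s}$ would give a non-zero trigonometric sum that tends to zero.

\begin{lemma}\label{lem:uni}
No non-trivial linear combination of univariate GHD densities with distinct parameters belongs to $\cS$.
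\end{lemma}

\begin{proof}
Put $\delta=\sqrt{\omega\Phi}$, $\beta=\alpha/\Phi$, $\gamma=\sqrt{\omega/\Phi+\beta^2}$, and $\nu=\lambda-1/2$. This change of parameters is one-to-one, and the density is proportional to
$$e^{\beta x}\{\delta^2+(x-\mu)^2\}^{\nu/2}K_\nu\Big(\gamma\sqrt{\delta^2+(x-\mu)^2}\Big).$$
For large $x_0$, it continues to the sector $|\arg(x-x_0)|\leq3\pi/4$, where the square root equals $x-\mu+O(1/|x|)$. Its product with $e^{(\gamma-\beta)x}$ is polynomially bounded on that sector.

Suppose that a combination belongs to $\cS$. Let $\tau$ be the least value of $\gamma-\beta$ that occurs, and let $u_\tau$ be the sum of the terms with this value. For $0<\ell\leq1$, the function $F(x)=\int_x^{x+\ell}e^{\tau y}u_\tau(y)\,dy$ is polynomially bounded on the sector. It decays exponentially along the real axis, because the whole combination is in $\cS$ and the other terms have larger $\gamma-\beta$. For large $n$, the function $(1+z)^{-n}F(x_0+z^{3/2})$ is therefore bounded on the right half-plane and decays faster than any exponential along the real axis. By the Phragm\'en--Lindel\"of principle, it is zero. Since $\ell$ is arbitrary and $u_\tau$ is real analytic, $u_\tau=0$.

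Repeating the argument, the terms with any given value of $\gamma-\beta$ sum to zero. The same argument as $x\to-\infty$ separates the values of $\gamma+\beta$. Hence, the terms with any given $(\gamma,\beta)$ sum to zero. Multiply such a sum by $e^{-\beta x}$ and take Fourier transforms. By \eqref{eq:mgf}, the $k$th term becomes a non-zero multiple of
$$e^{i\mu_ks}(\gamma^2+s^2)^{-\lambda_k/2}K_{\lambda_k}\big(\delta_k\sqrt{\gamma^2+s^2}\big),$$
which is asymptotic to a non-zero multiple of $e^{i\mu_ks}s^{-\lambda_k-1/2}e^{-\delta_ks}$. This contradicts ($**$).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gh}]
Suppose that a linear combination of GHDs and MSGHDs, with distinct parameters and non-zero coefficients, vanishes. Pass to moment generating functions. Each GHD term continues analytically along every path in $\C^p$ that avoids its quadric $\{r=0\}$. Each MSGHD term does so along every path that avoids a finite union of hyperplanes.

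Suppose that a GHD term is present, and let $r$ be its polynomial. After completing the square, $r$ is a positive constant minus a quadratic form of rank $p\geq2$, and so it is irreducible. Because all of these polynomials equal $1$ at the origin, different ones have different quadrics. Hence, $\{r=0\}$ has a smooth point that lies on none of the other quadrics and none of the hyperplanes. Follow a path from the origin to a small neighbourhood of this point, avoiding all of these sets, circle $\{r=0\}$ once, and return along the same path. Only the GHD terms with polynomial $r$ change.

When $r$ winds once around zero, the continuation formula with $\nu=-\lambda$ shows that $r^{-\lambda/2}K_\lambda(\omega\sqrt r)$ changes by
$$-i\pi e^{-i\pi\lambda}\,r^{-\lambda/2}I_{-\lambda}(\omega\sqrt r).$$
In dimension one, this is the branch point mentioned in Section~\ref{sec:obl}. Subtracting the original relation from the continued one gives
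$$\sum_kc_k\,e^{\vm_k'\vt}\,r(\vt)^{-\lambda_k/2}I_{-\lambda_k}\big(\omega_k\sqrt{r(\vt)}\big)=0$$
near the origin, where $c_k\neq0$ and the triples $(\vm_k,\lambda_k,\omega_k)$ are distinct.

Choose a non-zero $\vz\in\R^p$ that separates the distinct $\vm_k$, and continue this identity along $\vt=is\vz$, $s>0$. There, $\operatorname{Re}r>0$ and $\sqrt r=qs+q_0+o(1)$ for constants $q>0$ and $q_0$. The $k$th term is thus asymptotic to a non-zero multiple of $e^{is\vm_k'\vz}s^{-\lambda_k-1/2}e^{\omega_kqs}$, contradicting ($**$).

The relation therefore involves only MSGHDs. By Lemma~\ref{lem:uni}, the univariate GHD densities are linearly independent, and the complement $\cH$ in the orthogonal setting can be chosen to contain all of them. By Theorem~\ref{thm:direct}, the terms with any given frame $B$ sum to zero in $\cH^{\otimes B}$. Distinct tensor products of members of a linearly independent family are linearly independent, so there are no such terms. This proves (a).

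By (a), a mixture of CGHDs determines the GHD and MSGHD parts that occur in it, together with their total weights. Either part of a CGHD determines its core. Consequently, every representation has the same set of cores, and so it has at least $G$ components when the $G$ cores are distinct. If it has exactly $G$, then there is one component for each core. The two parts of that component and their weights $\pi_g\varpi_g$ and $\pi_g(1-\varpi_g)$ are then determined, which proves (b).
\end{proof}

\end{document}
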